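# Slight Asymmetry Breaks Spectral Guarantees for Multi-Agent Conservative Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Afsharrad, Moradipari and Lall give a regret bound for stage-wise conservative linear bandits on a network of $N$ agents. The network enters only through the second eigenvalue magnitude $|\lambda_2|$ of a doubly stochastic matrix $W$, and the overhead is logarithmic when $|\lambda_2|$ stays below one. We study how far beyond symmetric matrices such a guarantee can extend. Suppose the two weights on each link differ by a factor of at most $\gamma$. We prove that (i) for every $\gamma>1$ and every positive bound on $|\lambda_2|$, there are networks on which every algorithm needs polynomially many consensus rounds and incurs regret polynomial in $N$; (ii) above the threshold $|\lambda_2|=2\sqrt\gamma/(1+\gamma)$, consensus can take $\Omega(N)$ rounds on bounded-degree graphs; and (iii) this threshold is exact. Thus a logarithmic overhead does not survive any fixed amount of asymmetry.

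## I. Introduction

In the multi-agent conservative bandit problem of [1], all agents play a common action, observe local rewards, and maximize the network average. In every round they must also earn a fixed fraction of a baseline reward. The algorithm MA-SCLUCB averages the rewards of episode $s$ over

$$q(s)=\Big\lceil \log(2Ns)\big/\sqrt{2\log(1/|\lambda_2|)}\Big\rceil$$

communication rounds. Its stated regret in dimension $d$ over $T$ rounds is

$$\tilde O\Big(d\sqrt{T/N}\cdot\log(NT)\big/\sqrt{\log(1/|\lambda_2|)}\Big).\tag{1}$$

In that model every link has positive weight in both directions, but the two weights need not be equal. The consensus analysis bounds the norm of a polynomial in $W$ using only eigenvalues, which is valid for symmetric matrices. One might hope that a better protocol would handle the other matrices, at least when opposite weights differ by one percent.

We show that no protocol can. For fixed $\gamma$ and $\lambda\in(0,1)$, put $\lambda_*=2\sqrt\gamma/(1+\gamma)$. The worst-case number of rounds needed for consensus when $|\lambda_2|\le\lambda$ is as follows.

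| Regime | Rounds for the best protocol |
|---|---|
| $\gamma=1$ | $O(\log N)$ (known) |
| $\gamma>1$, $\lambda<\lambda_*$ | between $N^{c}$ and $O(N^p\log^2N)$, where $c>0$ and $p=\log\lambda_*/\log\lambda<1$ |
| $\gamma>1$, $\lambda>\lambda_*$ | $\Theta(N)$ |

The same examples rule out (1) for every algorithm.

### A. Previous work

**Multi-agent Bandits.** Stage-wise conservative constraints were studied in [2], [3]. The consensus step of [1] follows [4], [5], and [5] explicitly assumes symmetry. The network lower bounds of [6], [7], for adversarial losses, grow as the spectral gap closes. Ours hold with the gap fixed.

**Nonsymmetric Matrices.** For symmetric matrices a constant gap forces logarithmic diameter [8]. Directed averaging can be slow when the stationary distribution is exponentially skewed [9], which double stochasticity excludes. Jerison [10] gives a doubly stochastic chain with zero nontrivial eigenvalues and mixing time of order $N$, but its underlying graph is complete.

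The closest work is by Mehta and Schulman [11]. They construct doubly stochastic matrices with zero nontrivial eigenvalues and edge expansion at most $N^{-1/2}$. They also prove that a constant gap forces expansion $\Omega(1/N)$, an order that our first example attains. Neither [10] nor [11] gives bounded asymmetry or a large undirected diameter.

**Techniques.** The two-lane walk comes from Diaconis, Holmes and Neal [12]. Our cross-link weights are inspired by the $1/x$ damping of Castro and Cox [13] and by the running averages in [10]. We also use the spectral sensitivity of Toeplitz matrices [14], classical pole placement [15], and geometric symmetrization [16].

## II. Preliminaries

**Notations.** The matrix $J_m(a,b)$ is $m\times m$, with $a$ on the superdiagonal, $b$ on the subdiagonal, and zeros elsewhere. For $r>1$, let $\mathcal E(\phi,r)$ be the filled ellipse bounded by $\{\frac\phi2(z+z^{-1}):|z|=r\}$. It shrinks to $[-\phi,\phi]$ as $r\to1$. Positive constants $c,C$ may change from line to line.

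**Definition 1 (Asymmetry).** A nonnegative matrix has asymmetry at most $\gamma$ if $W_{ij}\le\gamma W_{ji}$ for all $i,j$.

**Definition 2 (Expansion).** Let sites $k$ have positive integer masses $\mu_k$. Let $F\ge0$ be a flow matrix whose $k$th row and column both sum to $\mu_k$, and put $P_{kl}=F_{kl}/\mu_k$. The $B$-fold expansion replaces site $k$ by $B\mu_k$ agents. It sets $W_{ij}=F_{kl}/(B\mu_k\mu_l)$ for $i$ in site $k$ and $j$ in site $l$.

The expansion is doubly stochastic and has the asymmetry of $F$. It acts as $P$ on functions constant on sites, and annihilates functions with mean zero on every site.

**Definition 3 (Channel).** A real triple $(A,u,v)$ is a channel with gain $\nu\neq0$ if $v^\top\operatorname{adj}(\omega I-A)u=\nu$ for all $\omega$.

## III. Problem Formulation

### A. Network Structure

As in [1], the graph is undirected and connected, $W$ is doubly stochastic, and $W_{ij}>0$ exactly when $i=j$ or $i,j$ are neighbors. A *$(\gamma,\lambda)$-network* also has asymmetry at most $\gamma$ and $|\lambda_2|\le\lambda$.

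Messages are unrestricted and travel one hop per round. For every agent to learn the average of inputs in $[0,1]$ with error below $1/4$, the number of rounds needed lies between $\mathrm{diam}/2$ and $\mathrm{diam}$. Flooding gives the upper bound. If $2q<\mathrm{diam}$, some ball of radius $q$ contains at most half the agents. Within $q$ rounds, its center cannot tell whether all inputs outside it are zero or one.

A network has a *corridor of length $n$* if its agents can be assigned levels $0,\dots,n$ so that:

- the levels of neighbors differ by at most one;
- levels $1,\dots,n$ have equal size and together contain at least half the agents.

Such a network has diameter at least $n-1$.

### B. Local Bandit Problems

Agent $i$ observes $x_t^\top\theta^i$ plus independent noise, which may be zero. Write $\theta=N^{-1}\sum_i\theta^i$. An action is safe if $x_t^\top\theta\ge(1-\alpha)x_b^\top\theta$. We use

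$$\mathcal X=[1,3]\times[-1,1],\qquad x_b=(3,0),\qquad\theta^i=(1/4,\xi_i/4),\quad\xi_i\in\{-1,0,1\}.\tag{2}$$

Expected rewards lie in $[0,1]$, the baseline reward is $3/4$, and its gap lies in $[0,1/4]$. The assumptions of [1] therefore hold.

### C. Action Selection Protocol and Objective

Each new action is chosen by a uniformly random agent and is seen by everyone. A policy has *period $q$* if new actions are chosen at deterministic times at least $q$ rounds apart, and repeated in between. Every policy has period one. Agents may know the network, share randomness, and encode information in their actions. The regret is

$$\mathcal R(T)=\sum_{t\le T}\Big(\max_{x\in\mathcal X}x^\top\theta-x_t^\top\theta\Big).$$

## IV. Network Construction

### A. The Two-Lane Strip

Fix $\gamma>1$ and integers $M\ge5$, $n\ge2$. Define $a,b$ by $a/b=\gamma$ and $a+b=1-4/M$. Site $0$, the *hub*, has mass $M$. Sites $1,\dots,2n$ have mass one. Each edge of the ring

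$$0\to1\to3\to\cdots\to2n-1\to2n\to2n-2\to\cdots\to2\to0$$

carries flow $a$ along the arrow and $b$ against it. For $1\le k<2n$, add the flow

$$c_k=\frac a{M+k-1}-\frac b{M+k+1}\tag{3}$$

in both directions between $k$ and $k+1$. All remaining mass stays in place.

Since $0<c_k\le1/M$, we have $P_{kk}\in[2/M,4/M]$ for $k\ge1$. Inflow equals outflow at every site, and the asymmetry is $\gamma$. If $2n\ge M$, placing the hub at level $0$ and sites $2x-1,2x$ at level $x$ gives a corridor of length $n$ in every expansion.

### B. Running-Average Coordinates

For a function $f$ on sites and even $k$, put

$$m_k=\frac{Mf_0+f_1+\dots+f_k}{M+k},\qquad w_k=f_k-m_k.$$

Note that $w_0=0$. The mean-zero functions, those with $m_{2n}=0$, form a $P$-invariant space. On it we use the coordinates

$$(y_1,\dots,y_{2n})=(f_1,f_3,\dots,f_{2n-1},\,w_{2n},w_{2n-2},\dots,w_2).\tag{4}$$

The weights (3) are chosen so that these coordinates turn the ring into an open line.

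## V. Regret Analysis

We first locate the spectrum of the strip. We then show how a controller placed inside the hub can shrink that spectrum, and finally derive the regret bounds.

### A. Main Results

**Lemma 1 (Spectrum of the Strip).** In the coordinates (4), $P$ acts as $A=J_{2n}(a,b)+E$, where

$$E_{jl}=0\quad(l<j-1),\qquad|E_{jl}|\le\frac CM\Big(1+\frac1M\Big)^{l-j}\quad(l\ge j-1).$$

For $M\ge M_0(\gamma)$ and every $n$, all eigenvalues of $A$ lie within $C_\gamma/M$ of $[-\lambda_*,\lambda_*]$.

**Theorem 1 (Linear Diameter Above the Threshold).** Let $\gamma>1$ and $\lambda_*<\lambda<1$. There is $C$ such that, for all large $N$, some $(\gamma,\lambda)$-network on $N$ agents has maximum degree at most $C$ and a corridor of length at least $N/2-C$.

**Theorem 2 (Sublinear Diameter Below the Threshold).** Let $0<\lambda<\lambda_*$, $p=\log\lambda_*/\log\lambda$, and $k=\lceil\log N/(2\log(1/\lambda))\rceil$. Every $(\gamma,\lambda)$-network on $N\ge2$ agents satisfies

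$$\mathrm{diam}\le10\lambda_*^{-2}\,k\,(2\log_2N+1)\,N^p.$$

**Lemma 2 (Shrinking a Spectrum).** Fix $\phi\in(0,1)$, $r>1$ and $C_0,t>0$, and let $D$ be sufficiently large. Let $(A,u,v)$ be a channel of size $D$ with gain $|\nu|\ge e^{-C_0D}$ and spectrum in $\mathcal E(\phi,r)$. Put $m=D^4$, $a=\phi r^5/2$ and $b=\phi r^{-5}/2$.

Then there are $g,h\in\mathbb R^m$ with $\|g\|_\infty\le e^{-D}$ and $\|h\|_\infty\le t/m$ such that

$$A'=\begin{pmatrix}A&ug^\top\\ e^{-D}e_mv^\top&J_m(a,b)+e_mh^\top\end{pmatrix}$$

has spectrum in $\mathcal E(\phi,1+2t)$. Moreover, $(A',(u,0),(0,e_1))$ is a channel with gain $e^{-D}a^{m-1}\nu$.

**Theorem 3 (Polynomial Diameter at Every Asymmetry).** For every $\gamma>1$ and $\lambda\in(0,1)$ there is $C$ such that, for all large $n$, some $(\gamma,\lambda)$-network with $N\le n^C$ agents has a corridor of length $n$.

**Theorem 4 (Regret Lower Bounds).**

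(i) Suppose a network has a corridor of length $n$, and let $T\ge n$ and $1\le q\le n/36$. For every policy of period $q$, safe or not, some instance (2) has
$$\mathbb E\,\mathcal R(T)\ge c\,q^{3/4}n^{1/4},$$
where $c$ is an absolute constant.

(ii) On the networks of Theorems 1 and 3, for large $n$, there is a noiseless instance on which MA-SCLUCB has $\mathbb E\,\mathcal R(T)\ge cT$ for all $T\le e^{cn}$. Here $c$ depends on $\gamma,\lambda$. This holds with any $q(s)$-round averaging routine that returns a common input unchanged.

**Orders of Magnitude and Intuition.** At $T=N$, the rate (1) is polylogarithmic. Theorem 4(i) instead forces regret $N^{\Omega(1)}$ for every fixed $\gamma>1$, and $\Omega(N^{1/4})$ above the threshold.

**Communication price.** Above the threshold, a policy that holds its action until consensus is reached has period $\Omega(N)$, and so pays $\Omega(N)$ regret. For $\gamma=2$ this already happens with $|\lambda_2|\le0.95$.

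**Tolerable asymmetry.** As $\gamma\to1$, we have $1-\lambda_*\sim(\gamma-1)^2/8$. For fixed $\lambda$, Theorem 2 therefore restores polylogarithmic consensus when $\gamma-1=O(1/\sqrt{\log N})$.

### B. Proofs

**Proof of Lemma 1.** *Coordinates.* With $i=M+2x$, the definition of $m_k$ gives

$$m_{2x-2}=\frac{i-1}{i-2}\,m_{2x}-\frac{y_x+y_{2n+1-x}}{i-2}.$$

Starting from $m_{2n}=0$, we obtain

$$m_{2x}=-\sum_{s=x+1}^n\epsilon_{xs}(y_s+y_{2n+1-s}),\qquad0<\epsilon_{xs}\le\frac{(1+1/M)^{s-x-1}}M.\tag{5}$$

Thus $y$ determines $f$, and (4) is a coordinate system.

*Rows $n+2,\dots,2n$.* Let $k$ be even with $2\le k\le2n-2$, and put $i=M+k$. Adding a constant to $f$ changes neither $w(f)$ nor $w(Pf)$, so for this computation assume $m_k=0$. Then

$$w_{k-2}=f_{k-2}+\frac{f_{k-1}+f_k}{i-2},\qquad w_k=f_k,\qquad w_{k+2}=\frac{(i+1)f_{k+2}-f_{k+1}}{i+2}.$$

Row $k$ of $P$, and the three edges leaving $\{0,\dots,k\}$, give

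$$(Pf)_k=af_{k-2}+c_{k-1}f_{k-1}+P_{kk}f_k+c_kf_{k+1}+bf_{k+2},$$

$$i\,m_k(Pf)=(a+c_k)(f_{k+1}-f_k)+b(f_{k+2}-f_{k-1}).$$

By (3), $c_{k-1}+b/i=a/(i-2)$ and $(i-1)c_k-a=-b(i-1)/(i+1)$. Hence

$$w_k(Pf)=a\,w_{k-2}+\Big(P_{kk}+\frac{a+c_k}i-\frac a{i-2}\Big)w_k+b\,\frac{(i-1)(i+2)}{i(i+1)}\,w_{k+2}.$$

These rows are exactly tridiagonal, and are within $O(1/M)$ of those of $J_{2n}(a,b)$.

*Rows $1,\dots,n+1$.* For $2\le j\le n$,

$$y_j(Pf)=ay_{j+1}+by_{j-1}+P_{2j-1,2j-1}\,y_j+c_{2j-2}f_{2j-2}+c_{2j-1}f_{2j}.$$

Substitute $f_{2x}=y_{2n+1-x}+m_{2x}$ and use (5). The last three terms involve only $y_l$ with $l\ge j$, with coefficients of the stated size. Row $1$ is the same, with $bm_0$ replacing $by_{j-1}+c_{2j-2}f_{2j-2}$. Finally,

$$y_{n+1}(Pf)=ay_{n+2}+(b+c_{2n-1})y_n+P_{2n,2n}\,y_{n+1}-\frac{a(y_n+y_{n+1})}{M+2n-2}.$$

This proves the claims about $E$.

*Spectrum.* Apply the diagonal similarity that multiplies entry $(j,l)$ by $\gamma^{-(l-j)/2}$. It makes $J_{2n}(a,b)$ symmetric, with norm at most $2\sqrt{ab}\le\lambda_*$. Once $1+1/M\le\gamma^{1/4}$, the transformed $E$ has absolute row and column sums at most $C_\gamma/M$, and hence spectral norm at most $C_\gamma/M$. Every eigenvalue of $A$ is therefore within this distance of an eigenvalue of the symmetric matrix. ∎

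**Proof of Theorem 1.** Choose $M\ge M_0(\gamma)$, bounded in terms of $\gamma$ and $\lambda$, with $C_\gamma/M\le\lambda-\lambda_*$ and $N-M$ even. Take the one-fold expansion of the strip with $n=(N-M)/2$. Its maximum degree is at most $M+3$, and Lemma 1 gives $|\lambda_2|\le\lambda$. ∎

**Proof of Theorem 2.** Let $\bar W=(W+W^\top)/2$. The asymmetry bound gives $\sqrt{W_{ij}W_{ji}}\ge\lambda_*\bar W_{ij}$. Pair each closed walk with its reversal and apply the arithmetic–geometric mean inequality to obtain

$$\lambda_*^{2k}\operatorname{tr}\bar W^{2k}\le\operatorname{tr}W^{2k}\le1+N\lambda^{2k}\le2.\tag{6}$$

Group the agents by distance from an endpoint of a diameter, in slabs of width $k$. There are at least $\mathrm{diam}/k$ nonempty slabs. Let $n_s$ be the size of slab $s$. A row of $\bar W^k$ indexed in slab $s$ is a probability vector supported on slabs $s-1,s,s+1$. By Cauchy–Schwarz,

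$$\operatorname{tr}\bar W^{2k}=\sum_{i,j}(\bar W^k)_{ij}^2\ge\sum_s\frac{n_s}{n_{s-1}+n_s+n_{s+1}}.$$

Call a slab good if neither neighbor is more than twice as large. Each good slab contributes at least $1/5$. From any slab, repeatedly moving to a neighbor more than twice as large reaches a good slab within $\log_2N$ steps. Therefore

$$\operatorname{tr}\bar W^{2k}\ge\frac{\mathrm{diam}}{5k(2\log_2N+1)}.$$

Combine this with (6) and $\lambda_*^{-2k}\le\lambda_*^{-2}N^p$. ∎

**Proof of Lemma 2.** We may assume $1+2t\le r$. Write $\omega=\frac\phi2(z+z^{-1})$ with $|z|>1$.

*The characteristic polynomial.* Let $\chi=\det(\omega I-A)$ and

$$U_k=\det(\omega I-J_k(a,b))=(\phi/2)^k\,\frac{z^{k+1}-z^{-k-1}}{z-z^{-1}}.$$

The last column $\pi$ of $\operatorname{adj}(\omega I-J_m-e_mh^\top)$ does not depend on $h$. Its entries are $\pi_k=a^{m-k}U_{k-1}$. A Schur complement gives

$$\det(\omega I-A')=\chi\,(U_m-h^\top\pi)-e^{-D}\nu\,g^\top\pi.\tag{7}$$

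The same block elimination shows that the new gain is $e^{-D}\nu\pi_1=e^{-D}\nu a^{m-1}$.

The $\pi_k$ form a basis of the polynomials of degree below $m$. Cauchy's estimate for the coefficient of $z^k$ in $(z-z^{-1})f^\top\pi$ gives

$$\|f\|_\infty\le2a^{1-m}\max_{|z|=r^5}|f^\top\pi|.\tag{8}$$

*A target polynomial.* Write the roots of $\chi$ as $\frac\phi2(\alpha_i+\alpha_i^{-1})$ with $1\le|\alpha_i|\le r$. For $|z|>r$,

$$\chi=(\phi z/2)^D\exp\Big(-\sum_{k\ge1}\frac{s_k}kz^{-k}\Big),\qquad s_k=\sum_i(\alpha_i^k+\alpha_i^{-k}).$$

The $s_k$ are real and satisfy $|s_k|\le2Dr^k$. Let $G$ be the exponent truncated at $k=\lceil2\log D/\log r\rceil$. Then $|G|\le CD^3$ on $|z|\ge1$, and the omitted tail is $O(D^{-5})$ on $|z|\ge r^4$. Put

$$\Phi(\omega)=\frac{(\phi z/2)^{m+D}\,e^{G}}{1-z^{-2}}.$$

This function is analytic off $[-\phi,\phi]$. Let $Z$ be its polynomial part at infinity, which is real and monic of degree $m+D$.

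Outside the ellipse $|z|=1+t$, the difference $\Phi-Z$ is the Cauchy integral of $\Phi$ over that ellipse. So for $|z|\ge1+2t$,

$$|Z/\Phi-1|\le Ce^{CD^3}\Big(\frac{1+t}{1+2t}\Big)^m\le e^{-cm}.$$

All roots of $Z$ therefore lie in $\mathcal E(\phi,1+2t)$. Also, the polynomial $Y=\chi U_m-Z$ has degree below $m+D$ and satisfies

$$|Y/\chi|\le CD^{-5}|U_m|\qquad(|z|\ge r^4).\tag{9}$$

*Choosing $g$ and $h$.* Divide $Y=\chi Q_1+Q_2$, with $\deg Q_1<m$ and $\deg Q_2<D$. Outside the ellipse $|z|=r^4$, the function $Q_2/\chi$ is the Cauchy integral of $Y/\chi$ over that ellipse, on which $|U_m|\le C(a/r)^m$. Hence on $|z|=r^5$, (9) gives

$$|Q_2/\chi|\le C(a/r)^m,\qquad|Q_1|\le CD^{-5}a^m.$$

On this ellipse we also have $|\chi|\le C^D$.

Define $h$ and $g$ by $h^\top\pi=Q_1$ and $e^{-D}\nu\,g^\top\pi=Q_2$. By (7), $A'$ has characteristic polynomial $Z$. By (8), for large $D$,

$$\|h\|_\infty\le CD^{-5}\le t/m,\qquad\|g\|_\infty\le e^{CD}r^{-m}\le e^{-D}.\qquad∎$$

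**Proof of Theorem 3.** We place several weakly biased walks inside the hub, and use each one to shrink the spectrum left by its predecessor.

*Constants.* Put $\gamma_0=\sqrt\gamma$, $\phi_0=2\sqrt{\gamma_0}/(1+\gamma_0)$ and $\epsilon=(\gamma_0-1)/(\gamma_0+1)$. Define

$$\phi_j=2\phi_{j-1}\big/\big(r_j^{1/2}+r_j^{-1/2}\big).$$

Here we first choose $r_1>1$, and then a common value $r_2=r_3=\dots>1$, so that

$$r_1^{10}-1\le\epsilon(1-\phi_0)/3,\qquad r_2^{10}-1\le\epsilon(\phi_0-\phi_1).\tag{10}$$

The interval $[-\phi_{j-1},\phi_{j-1}]$ lies in the interior of $\mathcal E(\phi_j,r_j)$. The $\phi_j$ decrease geometrically, so we can fix $\ell\ge2$ with $\phi_\ell<\lambda$. None of these choices depends on $n$. Set

$$a_j=\phi_jr_j^5/2,\quad b_j=\phi_jr_j^{-5}/2,\quad D_0=2n+\ell-1,\quad m_j=D_{j-1}^4,\quad D_j=D_{j-1}+m_j.$$

*The uncoupled network.* Take the strip with asymmetry $\gamma_0$ and $M=n$. Form its $B$-fold expansion with $B=2(\ell-1)\prod_{j\le\ell}(m_j+1)$. It has $N=3nB\le n^C$ agents and a corridor of length $n$.

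Split the hub into blocks of sizes $B_1=nB/2$ and $B_2=\dots=B_\ell$. Split block $j$ into $m_j+1$ equal, ordered cells. Let $K_j$ be the matrix on block $j$ in which each agent spreads weight $a_j$ evenly over the next cell and $b_j$ over the previous cell. At either end, the agent's own cell replaces the missing one. Let $\Pi_j$ and $\Pi$ average over block $j$ and over the hub, respectively. Add to the expansion the matrix

$$\sum_j(I-\Pi_j)K_j+\phi_0\Big(\sum_j\Pi_j-\Pi\Big).$$

This matrix has zero row and column sums. Call the result $W^0$.

Entries of $W^0$ between different blocks equal $(P_{00}-\phi_0)/(nB)>0$, since $P_{00}\ge1-1/n$. Within block $j$,

$$W^0_{ii'}=(K_j)_{ii'}+\frac{\sigma_j-\sum_k(K_j)_{ki'}}{B_j},\qquad\sigma_j=\phi_0+(P_{00}-\phi_0)\frac{B_j}{nB}.$$

The column sums of $K_j$ lie in $[2b_j,2a_j]$, so they are within $r_j^5-1$ of $\phi_j$. For large $n$ we have $\sigma_1-\phi_1\ge(1-\phi_0)/3$, and $\sigma_j-\phi_j\ge\phi_0-\phi_1$ for $j\ge2$. By (10), the fraction above lies between $1-\epsilon$ and $1+\epsilon$ times $(\sigma_j-\phi_j)/B_j$. Also, $K_j$ has asymmetry $r_j^{10}\le\gamma_0$.

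Thus $W^0$ is doubly stochastic with asymmetry at most $\gamma_0$. Its entries within block $j$ are at least $c/B_j$. All entries among the agents of sites $0,1,2$ are at least $n^{-C}$.

The mean-zero functions split into the following invariant subspaces.

| Subspace | Coordinates | Action of $W^0$ |
|---|---|---|
| Constant on sites | (4), applied to site averages | $A$ from Lemma 1 |
| Supported on the hub, constant on blocks | Differences of consecutive block averages | $\phi_0I_{\ell-1}$ |
| Supported on block $j$, constant on cells | Differences of consecutive cell averages | $J_{m_j}(a_j,b_j)$ |
| Mean zero on every cell and every non-hub site | Any | $0$ |

*Coupling.* By Lemma 1, $A$ vanishes below its subdiagonal. Hence $(A,e_1,e_{2n})$ is a channel with gain $\prod_jA_{j+1,j}\ge e^{-Cn}$. Attach the $\ell-1$ eigenvalues $\phi_0$ one at a time by the step

$$(A,u,v)\mapsto\left(\begin{pmatrix}A&0\\e^{-n}v^\top&\phi_0\end{pmatrix},(u,0),(0,1)\right).$$

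Each step multiplies the gain by $e^{-n}$. For large $n$, the resulting channel has size $D_0$ and spectrum in $\mathcal E(\phi_1,r_1)$.

Fix $t>0$ so small that $\mathcal E(\phi_j,1+2t)\subset\mathcal E(\phi_{j+1},r_{j+1})$ for $j<\ell$, and that $\mathcal E(\phi_\ell,1+2t)$ lies in the disc of radius $\lambda$. Apply Lemma 2 successively with $(\phi_j,r_j)$ for $j=1,\dots,\ell$. The gain after step $j$ is at least $e^{-CD_j}$, so each application is valid.

Let $W$ act by the resulting matrix on the subspaces in the first three rows of the table. Let it annihilate the last subspace and fix constants. Then $|\lambda_2(W)|\le\lambda$.

*Admissibility.* The difference $W-W^0$ is a sum of polynomially many multiples of rank-one maps $f\mapsto\varphi(f)\psi$, of the following kinds.

- The function $\psi$ is a basis vector supported on the hub, or the first basis vector of the strip. The latter equals $1$ on site $1$, $-1/M$ on the hub, and zero elsewhere. In all cases $\psi$ has mean zero and $|\psi|\le1$.
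- The functional $\varphi$ is $w_2$, or a difference of block or cell averages. It annihilates constants and involves only sites $0,1,2$.

Row and column sums are therefore preserved, and only entries among sites $0,1,2$ change. The term $e_mh^\top$ of step $j$ changes only entries within block $j$, by at most

$$2\|h\|_\infty(m_j+1)/B_j\le4t/B_j.$$

All other terms have coefficients at most $e^{-n}$. So for small fixed $t$ and large $n$, each positive entry is multiplied by a factor in $[\gamma^{-1/4},\gamma^{1/4}]$. The graph is unchanged, and the asymmetry is at most $\gamma_0\sqrt\gamma=\gamma$. ∎

**Proof of Theorem 4.** *(i) Arbitrary policies.* Put $k=\lfloor\sqrt{n/(36q)}\rfloor\ge1$ and $\tau=kq\le T$. Form $36k$ consecutive segments of the corridor, each with $\lfloor n/(36k)\rfloor\ge\tau$ levels. Each segment contains the same fraction $\mu\ge1/(144k)$ of the agents.

Give each segment an independent uniform sign $\xi$, and set $\xi_i=0$ elsewhere. Let $\Sigma$ be the sum of the $36k$ signs. The regret in round $t$ is at least $\frac\mu4(|\Sigma|-x_{t,2}\Sigma)$.

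At most $k$ agents are selected by round $\tau$. Condition on these selections, the noise, and the policy's randomness. By induction on time, the first $\tau$ actions depend only on parameters within distance $\tau$ of a selected agent. This covers signaling through actions, since earlier actions have the same property.

Each such ball meets at most three segments. All other signs are independent of the actions, so $\mathbb E[x_{t,2}\Sigma]\le\sqrt{3k}$. By Hölder's inequality,

$$\mathbb E|\Sigma|\ge(\mathbb E\Sigma^2)^{3/2}/(\mathbb E\Sigma^4)^{1/2}\ge2\sqrt{3k}.$$

The expected regret is thus at least $\tau\mu\sqrt{3k}/4\ge cq^{3/4}n^{1/4}$. Some fixed choice of signs attains this bound.

*(ii) MA-SCLUCB.* Take $\alpha=1/10$, the lower bound $0$ on the baseline gap, and $L=\sqrt{10}$. In [1], the selected agent acts optimistically within its estimated safe set only if its confidence ellipsoid has Euclidean radius at most $3\alpha/(8L)$. Otherwise it plays $(1-\rho)x_b+\rho\zeta$, with $\|\zeta\|=1$ and $\rho\le\alpha$.

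Set $\xi_i=-1$ on the last $\lfloor n/4\rfloor$ levels and $\xi_i=1$ elsewhere, so that $\theta_2\ge1/8$. For $T\le e^{cn}$, every episode has $q(s)\le n/10$. Agents in the last $\lfloor n/8\rfloor$ levels therefore obtain exactly the rewards of $\theta^-=(1/4,-1/4)$, and their confidence ellipsoids contain $\theta^-$.

Suppose such an agent acts optimistically. Every parameter in its ellipsoid then has signs $(+,-)$ and gives $(3,-1)$ a reward of at least $0.925$. The agent therefore plays $(3,-1)$. The true reward is at most $0.625$, below the safety level $0.675$.

If the agent acts conservatively, its action has second coordinate at most $1/10$. In either case, every round of the episode costs at least $1/10$. Each episode selects such an agent with probability at least $1/20$, which proves the claim. ∎

## VI. Conclusion

A logarithmic consensus guarantee in terms of $|\lambda_2|$, and the regret rate (1), cannot be extended to any fixed asymmetry $\gamma>1$ by any algorithm. The results of [1] therefore need an additional hypothesis, such as the symmetry assumed in [5]. The threshold for linear consensus time is exactly $2\sqrt\gamma/(1+\gamma)$.

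Two questions remain open. Below the threshold, our lower and upper exponents do not match, and the example uses a dense, finely tuned hub. Above it, the example has bounded degree but some weights of order $1/N$. We do not know whether linear diameter is possible when every link has weight at least a constant in both directions.
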